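# Sharp iteration-complexity bounds for the conservative adaptive multiobjective gradient method on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conservative adaptive multiobjective gradient (AMG) method of Gonçalves, Grapiglia and Melo combines steepest descent directions with AdaGrad-Norm stepsizes $\eta/b_{k+1}$. For convex objectives with $L$-Lipschitz gradients and a bounded level set, it is known to bring the standard merit function below $\varepsilon$ in $\mathcal O(\varepsilon^{-1})$ iterations if its first stepsize is at most $1/L$. With one objective, this restriction is unnecessary. We show that with several objectives it can be relaxed to $2/L$ and no further. Whenever $\eta/b_0>2/L$, the worst-case complexity over problems with a fixed, sufficiently large level-set radius is $\Theta(\varepsilon^{-2})$, the order of the nonconvex bound. This already holds for two objectives in five variables, even if any convex combination of the iterates may be returned. For the same parameters, we determine the worst exponent attained by a single problem as $\varepsilon\to0$: it is $3/2$ for two objectives and $2$ for three or more. We also give a convex problem with two objectives on which the iterates do not converge.

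**Keywords:** Adaptive gradient method; lower complexity bound; convex multiobjective problem; merit function.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x):=(F_1(x),\dots,F_m(x)),\tag{1}$$
in which every $F_j$, $j\in\mathcal J:=\{1,\dots,m\}$, is convex and has an $L$-Lipschitz gradient. Accuracy is measured by the merit function
$$u_0(x):=\sup_{z\in\mathbb R^n}\min_{j\in\mathcal J}\{F_j(x)-F_j(z)\},\tag{2}$$
which is nonnegative and vanishes exactly at the weakly Pareto optimal points [18]. For $m=1$ it is the optimality gap.

The multiobjective steepest descent method [8] has complexity $\mathcal O(\varepsilon^{-1})$ on such problems, under boundedness assumptions, when its stepsize is matched to $L$ [9, 17]. In scalar optimization, AdaGrad-Norm [20] removes the need to know $L$. For every choice of its parameters, it has complexity $\mathcal O(\varepsilon^{-1})$ on smooth convex functions with a minimizer [14, 15], and its iterates converge [19].

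Gonçalves, Grapiglia and Melo [11] extended AdaGrad-Norm to (1) as the conservative variant of their AMG method. De Santis, Eichfelder and Porcelli [7] independently proposed the same iteration with $\eta=1$. Both papers prove an $\mathcal O(\varepsilon^{-2})$ bound for approximate Pareto criticality, without convexity or knowledge of $L$. In the convex case, this yields $u_0\le\varepsilon$ within $\mathcal O(\varepsilon^{-2})$ iterations [11, Theorem 9 and (43)]. The better bound $\mathcal O(\varepsilon^{-1})$ is proved in [11, Theorem 15] under the condition $b_1\ge\eta L$, which involves the constant that the method is meant to do without.

The scalar theory suggests that this condition is an artifact of the proof. We show that it is needed, up to a factor of two. Under the level-set assumption A2 of Section 3, the bound $\mathcal O(\varepsilon^{-1})$ holds if $2b_1\ge\eta L$. For every choice of parameters with $2b_0<\eta L$, the number of iterations needed to reach $u_0\le\varepsilon$ is as follows.

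| | Worst case over the class | Every fixed problem | Some fixed problem |
|---|---|---|---|
| $m=2$ | $\Theta(\varepsilon^{-2})$ | $o(\varepsilon^{-3/2})$ | $\Omega(\varepsilon^{-3/2}/\log^{3}\varepsilon^{-1})$ |
| $m\ge3$ | $\Theta(\varepsilon^{-2})$ | $o(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2}/\log^{2}\varepsilon^{-1})$ |

In the worst case over the class, the problem may depend on $\varepsilon$, while $L$ and a sufficiently large level-set radius are fixed. All examples have at most five variables, and all lower bounds apply to the whole convex hull of the iterates. In the fixed example with $m=2$ the iterates do not converge. Thus neither the convergence theorem of [19] nor that for multiobjective steepest descent with Armijo steps [12] extends to this method.

Related negative results have different causes. The multiobjective lower bounds of Sampaio [16] are lifted from scalar instances, whereas the loss found here has no scalar counterpart. AdaGrad can lose its rate on composite problems because its accumulator diverges [3]; in our examples the accumulator stays close to $b_0$. The nonconvergent AdaGrad trajectories of [2] use a nonconvex objective. On the positive side, Jiang [13] obtains an eventual $\mathcal O(1/k)$ rate for line-search-free multiobjective methods that use function values.

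Our constructions let one coordinate oscillate with period two and a very small amplitude. Slight differences between the objectives along this coordinate then determine the weights in the steepest descent direction. We use these weights to keep the other coordinates away from the Pareto set. That an oscillation can alter the slow dynamics of gradient descent is familiar from work on the edge of stability [5, 6]. Prescribing a trajectory and interpolating an objective afterwards is also an established technique; see [4] and, for AdaGrad, [19, Section 4.1]. The new ingredient is the use of the oscillation to control the multiobjective weights while preserving convexity.

Section 2 collects the tools, and Section 3 states the method and the assumptions. Section 4 proves the upper and lower bounds. Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, and $r_+:=\max\{r,0\}$. For $\lambda$ in the unit simplex, write $F_\lambda:=\sum_j\lambda_jF_j$. The steepest descent direction $d_{SD}(x)$ is the negative of the least-norm element of $\operatorname{conv}\{\nabla F_j(x):j\in\mathcal J\}$. By the projection theorem, $d_{SD}(x)=-g$ if and only if
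$$g\in\operatorname{conv}\{\nabla F_j(x):j\in\mathcal J\}\quad\text{and}\quad\langle\nabla F_j(x),g\rangle\ge\|g\|^2\quad\forall j\in\mathcal J.\tag{3}$$
Together with the descent lemma, this gives, for $d=d_{SD}(x)$ and $h\ge0$,
$$F_j(x+hd)\le F_j(x)-h\Big(1-\frac{Lh}2\Big)\|d\|^2\quad\forall j\in\mathcal J.\tag{4}$$

We also use the $C^{1,1}$ extension theorem of Whitney and Glaeser, in dimension at most five.

**Lemma 1** ([10, 21]; see also [1]) There is a constant $c_W\ge1$ with the following property. Let $S\subset\mathbb R^r$ with $r\le5$, and let $V:S\to\mathbb R$ and $W:S\to\mathbb R^r$ satisfy
$$|V(P')-V(P)-\langle W(P),P'-P\rangle|\le M\|P'-P\|^2,\qquad\|W(P')-W(P)\|\le M\|P'-P\|$$
for all $P,P'\in S$. Then there is $\Gamma:\mathbb R^r\to\mathbb R$ with a $(c_WM)$-Lipschitz gradient such that $\Gamma=V$ and $\nabla\Gamma=W$ on $S$.

## 3 The conservative AMG method

The method under study is [11, Algorithm 1] with $\alpha=0$.

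**Algorithm 1: Conservative AMG method.**

(0) Choose $x^0\in\mathbb R^n$, $b_0>0$ and $\eta>0$.

(1) For $k=0,1,\dots$, set
$$d^k=d_{SD}(x^k),\qquad b_{k+1}=\sqrt{b_k^2+\|d^k\|^2},\qquad h_k=\frac\eta{b_{k+1}},\qquad x^{k+1}=x^k+h_kd^k.$$

We denote by $\lambda^k$ a vector in the simplex with $d^k=-\nabla F_{\lambda^k}(x^k)$. Define
$$R:=\eta^2L\log\max\{1,\eta L/b_0\},\qquad\mathcal L:=\{x:F_j(x)\le F_j(x^0)+R\ \ \forall j\in\mathcal J\}.$$
A *problem* is a pair $(F,x^0)$. We consider the following assumptions.

**A1.** Every $F_j$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^n$.

**A2.** $\|x-x^0\|\le D$ for all $x\in\mathcal L$.

With $\mathcal C_k:=\operatorname{conv}\{x^0,\dots,x^k\}$, let
$$T(\varepsilon):=\inf\{k:u_0(x^k)\le\varepsilon\},\qquad T_c(\varepsilon):=\inf\{k:u_0(x)\le\varepsilon\text{ for some }x\in\mathcal C_k\}.$$

**Remark 1** (a) Assumption A2 corresponds to A2 in [11] with $b_{\min}=b_0$. The conservative method does not use $b_{\min}$.

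(b) Clearly $T_c\le T$. We bound $T$ from above and $T_c$ from below, so the lower bounds cover the last iterate, the best iterate and every averaging scheme.

(c) Repeating an objective changes neither the iterates nor $u_0$. A lower bound for $m$ objectives therefore holds for any larger number.

## 4 Iteration-complexity analysis of Algorithm 1

### 4.1 Upper bounds

The first lemma adapts estimates from [11, Section 4] and [20], with constants that depend only on $\eta,b_0,L,D$. Set
$$\bar b:=\max\{b_0,\eta L\}+\frac{2R+LD^2}\eta,\qquad Q:=\frac{\bar b}\eta\Big(2D^2+\eta^2\log\frac{\bar b}{b_0}\Big).$$

**Lemma 2** Under A1–A2, the following statements hold:

(a) $x^k\in\mathcal L$ for all $k$, and $\sum_k|F_j(x^{k+1})-F_j(x^k)|<\infty$ for all $j$;

(b) $u_0(x^k)\le2D\|d^k\|$ and $b_k\le\bar b$ for all $k$;

(c) if $z\in\mathcal L$, $\varepsilon>0$, and $F_{\lambda^i}(x^i)-F_{\lambda^i}(z)>\varepsilon$ for $K$ consecutive indices $i$, then $K<Q/\varepsilon$.

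*Proof* (a) We have
$$h_k^2\|d^k\|^2=\eta^2\big(1-b_k^2/b_{k+1}^2\big)\le2\eta^2\log(b_{k+1}/b_k).\tag{5}$$
By (4), step $k$ can increase $F_j$ only if $b_{k+1}<\eta L$, and then by at most $\eta^2L\log(b_{k+1}/b_k)$. These increases sum to at most $R$, so $x^k\in\mathcal L$. Since $F_j$ is bounded below on the compact set $\mathcal L$, the decreases are summable too.

(b) For $x=x^k$, the supremum in (2) can be restricted to points with $F(z)\le F(x^k)$, and these lie in $\mathcal L$. By convexity,
$$\min_j\{F_j(x^k)-F_j(z)\}\le F_{\lambda^k}(x^k)-F_{\lambda^k}(z)\le\langle d^k,z-x^k\rangle.\tag{6}$$
Hence $u_0(x^k)\le2D\|d^k\|$ and $u_0(x^0)\le D\|d^0\|$. By (4), $x^0+(2/L)d^0\in\mathcal L$. Thus $\|d^0\|\le LD/2$ and $u_0(x^0)\le LD^2/2$.

Let $k_1$ be the first index with $b_{k_1+1}\ge\eta L$; if there is none, the bound on $b_k$ is immediate. Then $b_{k_1}\le\max\{b_0,\eta L\}$. Every step $k\ge k_1$ decreases all objectives by at least $h_k\|d^k\|^2/2\ge\eta(b_{k+1}-b_k)/2$. Therefore, for $k\ge k_1$,
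$$\frac\eta2(b_k-b_{k_1})-R\le\min_j\{F_j(x^0)-F_j(x^k)\}\le\frac{LD^2}2,$$
which gives $b_k\le\bar b$.

(c) By (6),
$$2h_i\big(F_{\lambda^i}(x^i)-F_{\lambda^i}(z)\big)\le\|x^i-z\|^2-\|x^{i+1}-z\|^2+h_i^2\|d^i\|^2.$$
Summing, and using (5) and $h_i\ge\eta/\bar b$, we obtain $2K\varepsilon\eta/\bar b<4D^2+2\eta^2\log(\bar b/b_0)$. □

We can now prove the upper bounds. Part (c) uses the fact that two weights have only one degree of freedom.

**Theorem 3** *Suppose that A1–A2 hold.*

*(a) We have $T(\varepsilon)\le4D^2\bar b^2\varepsilon^{-2}$. For each fixed problem, $T(\varepsilon)=o(\varepsilon^{-2})$ as $\varepsilon\to0$.*

*(b) If $2b_1\ge\eta L$, or if the objectives have a common minimizer (as they do when $m=1$), then $T(\varepsilon)\le Q\varepsilon^{-1}$.*

*(c) For each fixed problem with $m=2$, $T(\varepsilon)=o(\varepsilon^{-3/2})$ as $\varepsilon\to0$.*

*Proof* (a) Lemma 2(b) gives $\sum_ku_0(x^k)^2\le4D^2\bar b^2$. Moreover,
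$$\varepsilon^2T(\varepsilon)\le\sum_k\min\{\varepsilon^2,u_0(x^k)^2\}.$$
This proves the first claim, and the second follows by dominated convergence.

(b) Assume that $T:=T(\varepsilon)\ge1$. If $2b_1\ge\eta L$, then each sequence $\{F_j(x^k)\}$ is nonincreasing by (4), and we choose $z$ with $F_j(z)<F_j(x^{T-1})-\varepsilon$ for all $j$. In the other case, we take $z$ to be a common minimizer. In both cases, $z\in\mathcal L$ and $F_j(x^i)-F_j(z)>\varepsilon$ for all $j$ and all $i<T$. Lemma 2(c) gives the claim.

(c) By (b), we may assume that there is no common minimizer. Then
$$\rho:=\min_{x\in\mathcal L}\max_j\|\nabla F_j(x)\|>0.$$
Identify a weight vector with its first entry, so that $F_\lambda=F_2+\lambda G$ with $G:=F_1-F_2$ and $\lambda\in[0,1]$. Put $K:=\lceil2Q/\varepsilon\rceil$. We claim that
$$k+K\le T(\varepsilon)\quad\Longrightarrow\quad\max_{k\le i<k+K}|G(x^i)-G(x^k)|>\rho\sqrt{\frac{\varepsilon}{32L}}.\tag{7}$$

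Suppose that (7) fails for some $k$. The function $\max_j\{F_j(\cdot)-F_j(x^k)\}$ has a minimizer $z\in\mathcal L$. Its optimality condition provides a weight $\lambda$, supported on the active indices, with $\nabla F_\lambda(z)=0$. Hence $z$ minimizes $F_\lambda$, and $F_{\lambda'}(z)-F_{\lambda'}(x^k)\le F_\lambda(z)-F_\lambda(x^k)$ for every $\lambda'\in[0,1]$. Equivalently,
$$(\lambda'-\lambda)\big(G(x^k)-G(z)\big)\ge0\quad\forall\lambda'\in[0,1].\tag{8}$$

For $k\le i<k+K$, set $e_i:=F_\lambda(x^i)-F_\lambda(z)$. Then $e_i\ge u_0(x^i)>\varepsilon$ and
$$\|\nabla F_{\lambda^i}(x^i)\|\le\|\nabla F_\lambda(x^i)\|\le\sqrt{2Le_i}.$$
Differentiating the identities
$$(\lambda-\lambda^i)F_1=(1-\lambda^i)F_\lambda-(1-\lambda)F_{\lambda^i},\qquad(\lambda-\lambda^i)F_2=\lambda F_{\lambda^i}-\lambda^iF_\lambda$$
at $x^i$ gives $\rho|\lambda-\lambda^i|\le\sqrt{8Le_i}$. Using (8) and the failure of (7), we get
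$$\begin{aligned}F_{\lambda^i}(x^i)-F_{\lambda^i}(z)&=e_i+(\lambda^i-\lambda)\big(G(x^i)-G(z)\big)\\&\ge e_i-|\lambda^i-\lambda|\,|G(x^i)-G(x^k)|\ \ge\ e_i-\tfrac12\sqrt{e_i\varepsilon}\ >\ \varepsilon/2.\end{aligned}$$
This contradicts Lemma 2(c) and proves (7).

Let $V_k:=\sum_{i\ge k}|G(x^{i+1})-G(x^i)|$, which tends to zero by Lemma 2(a). Applying (7) to consecutive blocks of $K$ indices gives, for every $k$,
$$T(\varepsilon)\le k+\Big\lceil\frac{2Q}\varepsilon\Big\rceil\Big(1+\frac{V_k}\rho\sqrt{\frac{32L}\varepsilon}\Big).$$
Multiply by $\varepsilon^{3/2}$, let $\varepsilon\to0$, and then let $k\to\infty$. □

### 4.2 Prescribing the weights

All constructions in Sections 4.2–4.4 assume that $\eta L>2b_0$. Set
$$\ell:=\frac{2b_0}\eta<L,\qquad\kappa:=\tfrac12\min\{\ell,L-\ell\},\qquad\theta:=\frac\kappa{2c_W}.$$
We write $x=(y,v)\in\mathbb R^{n-1}\times\mathbb R$, with $n\le5$.

The next lemma starts from a trajectory in $y$ that uses weights of our choosing. It adds an oscillating coordinate $v$ so that Algorithm 1 selects those same weights. Let $I=\{0,\dots,K\}$ or $I=\mathbb N$, and consider data satisfying the following conditions.

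**S1.** The functions $f_j:\mathbb R^{n-1}\to\mathbb R$ have $(L/2)$-Lipschitz gradients. The map $Z:\mathbb R^{n-1}\to\mathbb R^{n'}$ is linear, with $n'<n$ and $\|Z\|\le1$. Each $f_j(y)-\frac\kappa2\|Zy\|^2$ is convex.

**S2.** We have $1\ge a_0\ge a_1\ge\dots>0$. For $k\in I$, we have $\|y^k\|\le5$, $g^k\in\operatorname{conv}\{\nabla f_j(y^k):j\in\mathcal J\}$, $b_{k+1}>0$, and
$$h_k=\frac\eta{b_{k+1}},\quad p_k=\frac{a_k+a_{k+1}}{h_k},\quad b_{k+1}^2=b_k^2+\|g^k\|^2+p_k^2,\quad y^{k+1}=y^k-h_kg^k.$$
Moreover, $\|g^0\|^2+p_0^2\le1$.

**S3.** Either $\{a_k\}$ is constant, or $n'=1$ and $\{Zy^k\}$ is monotone.

**S4.** The numbers
$$E_{j,k}:=\langle\nabla f_j(y^k)-g^k,g^k\rangle,\qquad\gamma_{j,k}:=p_k-\ell a_k-E_{j,k}/p_k$$
satisfy $|\gamma_{j,k}|\le\theta a_k$ and $|\gamma_{j,k}-\gamma_{j,l}|\le\theta\|Zy^k-Zy^l\|$ for all $j\in\mathcal J$ and $k,l\in I$.

**Lemma 4** There is $D_*=D_*(\eta,b_0,L)$ such that, under S1–S4, some problem satisfying A1–A2 with $D=D_*$ makes Algorithm 1 generate
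$$x^k=\big(y^k,(-1)^ka_k\big),\qquad d^k=-\big(g^k,(-1)^kp_k\big)\qquad(k\in I).$$
For $\|y\|\le5$ and $|v|\le1$, its objectives have the form
$$F_j(y,v)=f_j(y)+\frac\ell2v^2+\Gamma_j(Zy,v),\tag{9}$$
where $\nabla\Gamma_j$ is $\kappa$-Lipschitz and $\|\nabla\Gamma_j(Zy^0,a_0)\|\le\theta a_0$.

*Proof* Fix $j$ and write $\gamma_k=\gamma_{j,k}$. At $P_k:=(Zy^k,(-1)^ka_k)$, prescribe the value and gradient
$$V_k:=\sum_{i<k}\gamma_i(a_{i+1}-a_i),\qquad W_k:=\big(0,(-1)^k\gamma_k\big).$$

If $k$ and $l$ have the same parity, S4 gives $\|W_l-W_k\|\le\theta\|P_l-P_k\|$, and
$$|V_l-V_k-\langle W_k,P_l-P_k\rangle|=\Big|\sum_{i=\min\{k,l\}}^{\max\{k,l\}-1}(\gamma_i-\gamma_k)(a_{i+1}-a_i)\Big|.$$
This is zero in the first case of S3. In the second case, it is at most $\theta|Zy^l-Zy^k|\,|a_l-a_k|\le\theta\|P_l-P_k\|^2$.

If the parities differ, then $\|P_l-P_k\|\ge a_k+a_l$. We have $\|W_l-W_k\|\le\theta(a_k+a_l)$, and each of $|V_l-V_k|$ and $|\langle W_k,P_l-P_k\rangle|$ is at most $\theta(a_k+a_l)^2$.

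Thus the data agree at coinciding points, and Lemma 1 applies with $M=2\theta$. It provides $\Gamma_j$ with a $\kappa$-Lipschitz gradient and $\nabla\Gamma_j(P_k)=W_k$.

Define $F_j$ on $\mathbb R^n$ as the right-hand side of (9) plus $\frac\kappa2(\|x\|-6)_+^2$. Its gradient is Lipschitz with constant $\max\{L/2,\ell\}+2\kappa\le L$. The right-hand side of (9) is the sum of the convex functions
$$f_j(y)-\frac\kappa2\|Zy\|^2,\qquad\frac\kappa2\big(\|Zy\|^2+v^2\big)+\Gamma_j(Zy,v),\qquad\frac{\ell-\kappa}2v^2.$$
Hence A1 holds.

At the point $x^k=(y^k,(-1)^ka_k)$,
$$\nabla F_j(x^k)=\Big(\nabla f_j(y^k),\ (-1)^k\big(p_k-E_{j,k}/p_k\big)\Big).$$
Write $g^k=\sum_j\lambda_j\nabla f_j(y^k)$ with $\lambda$ in the simplex. Then $\sum_j\lambda_jE_{j,k}=0$, so
$$g:=\sum_j\lambda_j\nabla F_j(x^k)=\big(g^k,(-1)^kp_k\big).$$
For every $j$,
$$\langle\nabla F_j(x^k),g\rangle=\|g^k\|^2+E_{j,k}+p_k^2-E_{j,k}=\|g\|^2.$$
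By (3), $d_{SD}(x^k)=-g$. Since $a_k-h_kp_k=-a_{k+1}$, induction and S2 show that Algorithm 1 generates the stated points.

Finally, convexity of the right-hand side of (9) and $\|d^0\|\le1$ give
$$\max_j\{F_j(x)-F_j(x^0)\}\ge-\|x-x^0\|+\frac\kappa2(\|x\|-6)_+^2.$$
As $\|x^0\|\le6$, A2 holds with a radius that depends only on $\kappa$ and $R$. □

We next build a convex family in which varying weights keep a gradient trajectory circling in a region free of Pareto points. For $t\in\mathbb R^3$, define
$$N(t):=(t_1-t_2)^2+t_2^2,\qquad\bar w(t):=-3(t_1-t_2),\qquad X(t):=(2t_2-t_1,\ t_2-t_1,\ 0),$$
and let $\mathcal E:=\{t:t_3=0,\ N(t)\le4\}$. This set is convex and compact. On it, $\|t\|\le\sqrt{12}$ and $|\bar w(t)|\le6$. The step $t\mapsto t-\tau X(t)$ preserves $t_3$ and sends the pair $(t_1-t_2,\,t_2)$ to $(t_1-t_2-\tau t_2,\ t_2+\tau(t_1-t_2))$. Hence
$$N(t-\tau X(t))=(1+\tau^2)N(t).\tag{10}$$

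**Lemma 5** There are $c_0>0$ and functions $q_w\in C^2(\mathbb R^3)$, affine in the parameter $w\in[-14,14]$, such that:

(a) all eigenvalues of $\nabla^2q_w$ lie in $[1/3,3]$;

(b) if $t\in\mathcal E$, $N(t)\ge1$ and $w=\bar w(t)$, then $\nabla q_w(t)=X(t)$;

(c) for each $t\in\mathcal E$, there is $t'$ with $\|t'\|\le4$ and $q_w(t')\le q_w(t)-c_0$ for all $w\in[-14,14]$.

*Proof* Let $\chi_0$ be a smooth, compactly supported function equal to $1$ on $\mathcal E$. Set
$$\psi_w(t):=(1-N(t))_+^3-t_2\big(w-\bar w(t)\big),$$
$$q_w(t):=\tfrac12\big(t_1^2+(t_1-t_2)^2+t_3^2\big)+wt_1+\beta_0\,t_3\,\chi_0(t)\,\psi_w(t).$$
The Hessian of the quadratic part has eigenvalues $1$ and $(3\pm\sqrt5)/2$. Thus (a) holds for a small $\beta_0>0$. For $t\in\mathcal E$,
$$\nabla q_w(t)=\big(2t_1-t_2+w,\ t_2-t_1,\ \beta_0\psi_w(t)\big),$$
which gives (b).

If the first two entries of this gradient vanish, then $t_1=t_2=-w$, and so $\psi_w(t)=(1-t_2^2)_+^3+t_2^2>0$. By compactness, $\|\nabla q_w(t)\|\ge c_1$ on $\mathcal E\times[-14,14]$ for some $c_1\in(0,1]$. Given $t\in\mathcal E$, let $g$ be the least-norm point of the segment $\{\nabla q_w(t):|w|\le14\}$. Then $\langle\nabla q_w(t),g/\|g\|\rangle\ge c_1$ for all $w$. By (a), the point $t':=t-c_1g/(3\|g\|)$ satisfies (c) with $c_0=c_1^2/6$. □

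We will also use the functions
$$\phi_w(t):=\langle\nabla q_w(t)-X(t),X(t)\rangle,$$
which are bounded and Lipschitz on $\mathcal E$, uniformly in $w$.

### 4.3 Lower bound over the problem class

We are ready to show that the uniform bound in Theorem 3(a) has the right order with only two objectives.

**Theorem 6** *Let $\eta L>2b_0$. There are $c,\varepsilon_0>0$, depending only on $\eta,b_0,L$, such that for every $\varepsilon\in(0,\varepsilon_0]$ some problem with $m=2$ and $n=5$ satisfies A1–A2 with $D=D_*$ and*
$$T_c(\varepsilon)\ge c\,\varepsilon^{-2}.$$

*Proof* The letter $C$ denotes positive constants that depend only on $\eta,b_0,L$. We first fix a small $\delta\in(0,1)$, and then take $a>0$ small in terms of $\delta$. Put
$$\mu:=\delta a,\qquad\nu:=a^2/\delta^2,\qquad K:=\lfloor b_0/(2\eta\nu)\rfloor.$$
For $y=(s,t)\in\mathbb R\times\mathbb R^3$, define
$$f_1(y):=\frac\nu2s^2+\mu q_{14}(t),\qquad f_2(y):=\frac\nu2s^2+\mu q_{-14}(t),\qquad Zy:=\sqrt{\nu/\kappa}\;y.$$
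For small $a$, we have $\nu\le\min\{\mu/3,\kappa\}$ and $3\mu\le L/2$, so S1 holds. We take $I=\{0,\dots,K\}$ and $a_k\equiv a$, so S3 holds.

*The trajectory.* Start from $s_0=1$ and $t^0=(1,0,0)$. With $h_k=\eta/b_{k+1}$, define
$$g^k:=\big(\nu s_k,\ \mu X(t^k)\big),\qquad b_{k+1}^2:=\frac{b_k^2+\|g^k\|^2}{1-4a^2/\eta^2},\qquad y^{k+1}:=y^k-h_kg^k.$$
These are the recursions of S2, with $p_k=2ab_{k+1}/\eta\ge\ell a$. Since $h_k\le\eta/b_0$, the choice of $K$ and (10) give, for $k\le K$,
$$\tfrac12\le s_k\le1,\qquad1\le N(t^k)\le\exp\big(K\mu^2\eta^2/b_0^2\big)\le\exp(C\delta^4)\le4.$$
Thus $t^k\in\mathcal E$ and $\|y^k\|\le5$. By Lemma 5(b), $g^k$ lies on the segment between $\nabla f_1(y^k)$ and $\nabla f_2(y^k)$.

We also have $\|g^k\|\le C\delta a$, and hence $1-b_k^2/b_{k+1}^2\le Ca^2$. Since $(K+1)a^2\le C\delta^2$, it follows that
$$0\le b_{k+1}-b_0\le C\delta^2,\qquad0\le b_{k+1}-b_k\le Ca^2\qquad(k\le K).\tag{11}$$
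In particular, $\|g^0\|^2+p_0^2\le1$ for small $a$. This completes S2.

*Verification of S4.* By (11), $s_k-s_{k+1}=h_k\nu s_k\ge\nu/C$. Therefore, for $k,l\in I$,
$$|p_k-\ell a|\le C\delta^2a,\qquad|p_k-p_l|\le Ca^3|k-l|\le C\delta^2a\,|s_k-s_l|.$$
Moreover, $E_{j,k}=\delta^2a^2\phi_{\pm14}(t^k)$, where the sign depends on $j$. Using $p_k\ge\ell a$, we obtain
$$\Big|\frac{E_{j,k}}{p_k}\Big|\le C\delta^2a,\qquad\Big|\frac{E_{j,k}}{p_k}-\frac{E_{j,l}}{p_l}\Big|\le C\delta^2a\|t^k-t^l\|+C\delta^2|p_k-p_l|.$$
Consequently,
$$|\gamma_{j,k}|\le C\delta^2a,\qquad|\gamma_{j,k}-\gamma_{j,l}|\le C\delta^2a\|y^k-y^l\|\le C\delta^3\|Zy^k-Zy^l\|.$$
So S4 holds if $\delta$ is small enough. Let $F$ be given by Lemma 4.

*The merit function.* Let $x=(s,t,v)\in\mathcal C_K$. Then $s\in[1/2,1]$, $t\in\mathcal E$ and $|v|\le a$. Take $t'$ from Lemma 5(c), and set $x':=(s,t',v)$. At both $x$ and $x'$, the argument of $\Gamma_j$ in (9) is within distance $Ca/\delta$ of $(Zy^0,a)$. By the last statement of Lemma 4, the two values of $\Gamma_j$ differ by at most $Ca^2/\delta^2$. Hence, for small $a$,
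$$u_0(x)\ge\min_j\{F_j(x)-F_j(x')\}\ge c_0\delta a-Ca^2/\delta^2\ge c_0\delta a/2.$$
Choose $a=4\varepsilon/(c_0\delta)$. Then $u_0\ge2\varepsilon$ on $\mathcal C_K$, and
$$T_c(\varepsilon)\ge K+1\ge\frac{b_0c_0^2\delta^4}{32\eta}\,\varepsilon^{-2}.\qquad\square$$

This identifies the worst-case order for all values of the parameters.

**Corollary 7** Fix any $\eta,b_0,L>0$ and $m\ge1$, and let $D$ be sufficiently large in terms of $\eta,b_0,L$. As $\varepsilon\to0$, the supremum of $T(\varepsilon)$ over all problems satisfying A1–A2, in any dimension, is
$$\Theta(\varepsilon^{-1})\ \text{ if }m=1\text{ or }\eta L\le2b_0,\qquad\Theta(\varepsilon^{-2})\ \text{ if }m\ge2\text{ and }\eta L>2b_0.$$
The same holds for $T_c(\varepsilon)$.

*Proof* In view of Theorems 3 and 6, only the bound $\Omega(\varepsilon^{-1})$ remains. For small $\varepsilon$, take $n=1$, $x^0=1$ and
$$F_j(x)=4\varepsilon x^2+\frac L4(|x|-1)_+^2\quad\forall j\in\mathcal J.$$
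Then A1–A2 hold with $D=2+\sqrt{1+4R/L}$, and $1\ge x^k\ge1-8k\varepsilon\eta/b_0$. Since $u_0>\varepsilon$ on $(1/2,1]$, we get $T_c(\varepsilon)\ge b_0/(16\eta\varepsilon)$. □

**Remark 2** The flexible variant of [11], with $\alpha\in(0,1)$, coincides with Algorithm 1 until $\|d^k\|\le\alpha\omega_0$ for some $k\ge1$. In the example of Theorem 6,
$$\|d^k\|\ge p_0\ge\|d^0\|/\sqrt{1+C\delta^2}\qquad(k\le K).$$
If $\omega_0\le\|d^0\|$ and $\delta$ is also small in terms of $\alpha$, the test is never met for $k\le K$. Theorem 6 therefore holds for the flexible variant with this initialization, for any choice of $\hat b_k$, with constants that also depend on $\alpha$.

### 4.4 Lower bounds on a fixed problem

To obtain a single problem that is hard for every small tolerance, we let the scale $\mu$ depend on a coordinate $s$ that decreases slowly to zero. The first lemma shows that this is compatible with convexity. We write $y=(s,t)$ and fix a smooth, compactly supported function $\chi$ that equals $1$ for $\|y\|\le6$.

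**Lemma 8** Let $B_w(s,t)$ be $C^2$ functions, affine in $w\in[-14,14]$, that vanish for $s\le0$. Suppose that there are $C>0$ and a function $\mu\ge0$ such that, for $\|y\|\le6$ and all $w$,
$$\nabla_t^2B_w(s,t)\succeq\tfrac13\mu(s)\,\mathrm{Id},\qquad\|\partial_s\nabla_tB_w(s,t)\|^2\le C\mu(s).\tag{12}$$
Then there are $M,\beta>0$ such that the functions
$$f_{\zeta,w}(y):=\zeta s+\beta\Big[\chi(y)B_w(y)+\frac M2s^2+M(\|y\|-5)_+^2\Big],\qquad|\zeta|\le1,\ |w|\le14,\tag{13}$$
satisfy S1 with $Zy=\sqrt{\beta/\kappa}\,s$.

*Proof* On $\{\|y\|\le6\}$, let $C'$ bound $|\partial_s^2B_w|$. There, the Hessian form of $B_w$ in a direction $(\dot s,\dot t)$ is at least
$$-C'\dot s^2-2\sqrt{C\mu}\,|\dot s|\,\|\dot t\|+\tfrac13\mu\|\dot t\|^2\ge-(C'+3C)\dot s^2.$$
For $\|y\|\ge6$, the Hessian of $(\|y\|-5)_+^2$ is at least $\frac13\mathrm{Id}$, while that of $\chi B_w$ is bounded. Thus, for large $M$, the bracket in (13) minus $s^2/2$ is a $C^1$ function whose Hessian is positive semidefinite off the sphere $\|y\|=5$. It is therefore convex. The gradient of the bracket is Lipschitz uniformly in $w$, so any sufficiently small $\beta\le\kappa$ works. □

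With such a family fixed, we define a trajectory that depends on a large integer $k_0$. Put
$$\bar k:=k+k_0,\qquad s_k:=\frac1{\log\bar k},\qquad\sigma_k:=s_k-s_{k+1},\qquad a_k:=\frac1{\bar k^{1/2}\log^{3/4}\bar k}.$$
Below, $\Delta$ denotes the forward difference in $k$. Constants in $\mathcal O(\cdot)$ are independent of $k$ and $k_0$, and $o(\cdot)$ refers to $k_0\to\infty$, **uniformly in $k\ge0$**.

Since $\sigma_k=\int_{\bar k}^{\bar k+1}(r\log^2r)^{-1}dr$, we have $\sigma_k=(1+o(1))/(\bar k\log^2\bar k)$ and $\Delta\sigma_k=\mathcal O(\sigma_k/\bar k)$. Also $\Delta a_k=\mathcal O(a_k/\bar k)$. Consequently,
$$\sum_ka_k^2=o(1),\qquad\sigma_k=o(a_k^2),\qquad|\Delta a_k|+a_k^3=o(\sigma_k),\qquad\Delta\sigma_k=o(a_k\sigma_k).\tag{14}$$

Given $t^0$ and parameters $w_k\in[-14,14]$, set $y^k:=(s_k,t^k)$, $h_k:=\eta/b_{k+1}$, and
$$\tilde g^k:=\beta\nabla_tB_{w_k}(y^k),\qquad b_{k+1}^2:=\frac{b_k^2+\|\tilde g^k\|^2}{1-\big(\sigma_k^2+(a_k+a_{k+1})^2\big)/\eta^2},\qquad t^{k+1}:=t^k-h_k\tilde g^k.\tag{15}$$
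For large $k_0$, this is well defined and $h_k\le\eta/b_0$. The next lemma reduces S2–S4 to conditions on $t$ alone.

**Lemma 9** Let $\mathcal V\subset[-1,1]\times[-14,14]$ be a fixed finite set whose convex hull contains $[-\frac17,\frac17]\times\{w_k\}$ for all $k$. Suppose that $\|t^k\|\le4$ and $\|\tilde g^k\|=o(a_k)$. Suppose also that, for each $(\zeta,w)\in\mathcal V$, the numbers
$$\tilde E_{w,k}:=\langle\beta\nabla_tB_w(y^k)-\tilde g^k,\tilde g^k\rangle$$
satisfy $\tilde E_{w,k}=\mathcal O(\sigma_k)$ and $\Delta\tilde E_{w,k}=o(a_k\sigma_k)$.

Then $b_k=b_0+o(1)$. Moreover, for large $k_0$, S1–S4 hold with $I=\mathbb N$, $g^k=(\sigma_k/h_k,\tilde g^k)$ and the objectives $f_{\zeta,w}$, $(\zeta,w)\in\mathcal V$.

*Proof* Condition S1 is Lemma 8, and S3 holds because $s_k$ decreases. By (15), $1-b_k^2/b_{k+1}^2=\mathcal O(a_k^2)$. Together with (14), this gives
$$b_k=b_0+o(1),\qquad\Delta b_k=\mathcal O(a_k^2).\tag{16}$$

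The recursions of S2 follow from (15), and its size conditions hold for large $k_0$. We have $g^k=\nabla f_{\zeta_k,w_k}(y^k)$ for
$$\zeta_k:=\sigma_k/h_k-\beta\big(Ms_k+\partial_sB_{w_k}(y^k)\big).$$
Since $\partial_sB_w(0,t)=0$, we get $\zeta_k=\mathcal O(s_k)=o(1)$. Hence $(\zeta_k,w_k)\in\operatorname{conv}\mathcal V$. As (13) is affine in $(\zeta,w)$, S2 follows.

It remains to check S4. By (14) and (16), the numbers $p_k=(a_k+a_{k+1})b_{k+1}/\eta$ satisfy
$$p_k=(\ell+o(1))a_k,\qquad\Delta p_k=o(\sigma_k).$$
For an objective $f_j=f_{\zeta,w}$,
$$E_{j,k}=\Big(\partial_sf_j(y^k)-\frac{\sigma_k}{h_k}\Big)\frac{\sigma_k}{h_k}+\tilde E_{w,k}.$$
The sequence $\partial_sf_j(y^k)$ is bounded, with increments $\mathcal O(\|\Delta y^k\|)=o(a_k)$. The sequence $\sigma_k/h_k$ is $\mathcal O(\sigma_k)$, with increments $\mathcal O(|\Delta\sigma_k|+\sigma_ka_k^2)=o(a_k\sigma_k)$. Therefore $E_{j,k}=\mathcal O(\sigma_k)=o(a_k^2)$ and $\Delta E_{j,k}=o(a_k\sigma_k)$. It follows that
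$$\frac{E_{j,k}}{p_k}=o(a_k),\qquad\Delta\Big(\frac{E_{j,k}}{p_k}\Big)=\mathcal O\Big(\frac{|\Delta E_{j,k}|}{a_k}+\frac{|E_{j,k}|\,|\Delta p_k|}{a_k^2}\Big)=o(\sigma_k).$$
Thus $\gamma_{j,k}=o(a_k)$ and $\Delta\gamma_{j,k}=o(\sigma_k)$. Summing the increments gives $|\gamma_{j,k}-\gamma_{j,l}|\le o(1)|s_k-s_l|$. Since $Z$ does not depend on $k_0$, S4 holds for large $k_0$. □

Here $Zy$ depends only on $s$. Hence, by (9) and (13), the objective $F_j$ that Lemma 4 associates with $(\zeta,w)\in\mathcal V$ satisfies
$$F_j(s,t,v)-F_j(s,t',v)=\beta\big(B_w(s,t)-B_w(s,t')\big)\tag{17}$$
whenever $|s|,|v|\le1$ and $\|t\|,\|t'\|\le4$.

Our first application shows that, with three objectives, a single problem attains the exponent in Theorem 3(a).

**Theorem 10** *Let $\eta L>2b_0$. There are a problem with $m=3$ and $n=5$ satisfying A1–A2 with $D=D_*$, and constants $c>0$ and $k_0\ge2$, such that*
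$$u_0(x)\ge\frac c{(k+k_0)^{1/2}\log(k+k_0)}\qquad\forall k\ge0,\ \forall x\in\mathcal C_k.$$
*In particular, $T_c(\varepsilon)=\Omega(\varepsilon^{-2}/\log^2\varepsilon^{-1})$.*

*Proof* Let $\mu(s):=se^{-1/(2s)}$ for $s>0$, and $\mu(s):=0$ otherwise. This function is smooth and nondecreasing, and $(\mu')^2\le C\mu$ on bounded intervals. By Lemma 5(a), the family $B_w(s,t):=\mu(s)q_w(t)$ satisfies (12). Write
$$\mu_k:=\mu(s_k)=\frac1{\bar k^{1/2}\log\bar k},$$
so that $\mu_k^2=\mathcal O(\sigma_k)$ and $\mu_k=o(a_k)$.

In (15), take $t^0=(1,0,0)$ and $w_k=\bar w(t^k)$. For large $k_0$, Lemma 5(b), (10) and induction give $t^k\in\mathcal E$ and
$$\tilde g^k=\beta\mu_kX(t^k),\qquad1\le N(t^k)\le\exp\Big(\frac{\beta^2\eta^2}{b_0^2}\sum_i\mu_i^2\Big)\le4.$$
Hence $\|\tilde g^k\|=o(a_k)$ and $\tilde E_{w,k}=\beta^2\mu_k^2\phi_w(t^k)=\mathcal O(\sigma_k)$. Moreover,
$$\Delta\tilde E_{w,k}=\mathcal O\big(\mu_k^2/\bar k+\mu_k^3\big)=o(a_k\sigma_k).$$
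Take $\mathcal V=\{(1,14),(1,-14),(-1,0)\}$. Its convex hull is $\{(\zeta,w):\zeta\le1,\ |w|\le7(1+\zeta)\}$, which contains $[-\frac17,\frac17]\times[-6,6]$. So Lemmas 9 and 4 apply once $k_0$ is large.

If $x=(s,t,v)\in\mathcal C_k$, then $s\in[s_k,s_0]$ and $t\in\mathcal E$. Lemma 5(c) and (17) give $u_0(x)\ge\beta c_0\mu(s)\ge\beta c_0\mu_k$. □

The second application matches the exponent in Theorem 3(c). In this example, $t$ follows a rotating target and stays a fixed distance away from it.

**Theorem 11** *Let $\eta L>2b_0$. There are a problem with $m=2$ and $n=4$ satisfying A1–A2 with $D=D_*$, and constants $c>0$ and $k_0\ge2$, such that*
$$u_0(x)\ge\frac c{(k+k_0)^{2/3}\log^2(k+k_0)}\qquad\forall k\ge0,\ \forall x\in\mathcal C_k.$$
*In particular, $T_c(\varepsilon)=\Omega(\varepsilon^{-3/2}/\log^3\varepsilon^{-1})$. Moreover, the sequence $\{x^k\}$ does not converge.*

*Proof* Identify $t\in\mathbb R^2$ with a complex number. For $s>0$, define
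$$\mu(s):=s^2e^{-2/(3s)},\qquad\varphi(s):=\int_s^1e^{1/(3r)}dr,\qquad B(s,t):=\frac{\mu(s)}2\big|t-e^{\mathrm i\varphi(s)}\big|^2.$$
For $s\le0$, set $\mu=0$ and $B=0$. Then $\mu$ is smooth and nondecreasing, and
$$B=\frac\mu2(|t|^2+1)-\langle P,t\rangle,$$
where $P:=\mu e^{\mathrm i\varphi}$ for $s>0$ and $P:=0$ otherwise.

For $s>0$, we have $\mu(\varphi')^2=s^2$, and so
$$|P'|^2=(\mu')^2+s^2\mu,\qquad P''=\big(\mu''+2\mathrm i\mu'\varphi'+\mathrm i\mu\varphi''-s^2\big)e^{\mathrm i\varphi}.$$
Both expressions tend to zero as $s\downarrow0$, so $B\in C^2$. Also $(\mu')^2+|P'|^2\le C\mu$ on bounded intervals. Hence the family $B_w:=B$ satisfies (12).

With $\beta$ from Lemma 8, put
$$\omega:=\frac{b_0}{\beta\eta},\qquad\xi_*:=\frac1{1+\mathrm i\omega},\qquad r_*:=|\xi_*|\in(0,1).$$
Write $\varphi_k:=\varphi(s_k)$ and $\mu_k:=\mu(s_k)=\bar k^{-2/3}\log^{-2}\bar k$. In (15), take $t^0=\xi_*e^{\mathrm i\varphi_0}$ and $w_k=0$. Then
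$$t^{k+1}=(1-\tau_k)t^k+\tau_ke^{\mathrm i\varphi_k},\qquad\tau_k:=\beta h_k\mu_k.$$
For large $k_0$, we have $\tau_k\le1$. Thus $|t^k|\le1$ and $|\tilde g^k|\le2\beta\mu_k=o(a_k)$. Also $\tilde E_{w,k}=0$. So Lemmas 9 and 4 apply with $\mathcal V=\{(1,0),(-1,0)\}$.

We now locate $t^k$. Since $h_k=\eta/b_0+o(1)$,
$$\Delta\varphi_k=(1+o(1))\,\bar k^{1/3}\sigma_k=(1+o(1))\mu_k=(\omega+o(1))\tau_k.$$
Let $\xi_k:=t^ke^{-\mathrm i\varphi_k}$. Using $1-\xi_*=\mathrm i\omega\xi_*$, we find
$$e^{\mathrm i\Delta\varphi_k}(\xi_{k+1}-\xi_*)=(1-\tau_k)(\xi_k-\xi_*)+\xi_*\big(1+\mathrm i\omega\tau_k-e^{\mathrm i\Delta\varphi_k}\big).$$
The last term is $o(\tau_k)$. Set $r_0:=\frac12\min\{r_*,1-r_*\}$, and take $k_0$ so large that this term has modulus at most $r_0\tau_k$ for all $k$. Since $\xi_0=\xi_*$, induction gives
$$|t^k-\xi_*e^{\mathrm i\varphi_k}|=|\xi_k-\xi_*|\le r_0\quad\forall k\ge0.\tag{18}$$

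Every $x=(s,t,v)\in\mathcal C_k$ therefore has $s\ge s_k$ and $|t|\le(1+r_*)/2$. Applying (17) with $t'=e^{\mathrm i\varphi(s)}$ gives
$$u_0(x)\ge\beta B(s,t)\ge\frac{\beta(1-r_*)^2}8\,\mu_k.$$

Finally, $\Delta\varphi_k$ is comparable to $\mu_k$, so $\Delta\varphi_k\to0$ and $\varphi_k\to\infty$. Hence $e^{\mathrm i\varphi_k}$ has subsequences converging to $1$ and to $-1$. By (18), $\{t^k\}$ has two accumulation points at distance at least $2r_*-2r_0\ge r_*$. So $\{x^k\}$ does not converge. □

## 5 Conclusion

On smooth convex problems with several objectives, the $\mathcal O(\varepsilon^{-1})$ bound for the conservative AMG method holds uniformly exactly when $\eta/b_0\le2/L$, for a sufficiently large level-set radius. Above this threshold, the worst case is $\Theta(\varepsilon^{-2})$, and averaging the iterates does not improve it. In the same regime, the worst exponent on a fixed problem is $3/2$ for two objectives and $2$ for three or more, and the iterates may fail to converge. The fixed-problem bounds match up to logarithmic factors. Our examples use four or five variables, and the worst case in smaller dimensions is left open.
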